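# Small-Signal Stability Condition of Lossless Power Systems with Non-Passive Inverters: Exact Expression by Stationary Power Flow under a Sharp Local Damping Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the closed-form stability condition of Nishino, Onishi, and Ishizaki for lossless power systems to components that need not be passive. The components may have any order, provided that they are analytic, are hyperbolic at a fixed bus voltage, and hold their active power in steady state. Each must satisfy a local frequency-domain inequality, strictly at one bus, that contains one time constant common to all buses. We prove that an equilibrium set is then asymptotically stable if and only if each component is stable at a fixed bus voltage and the power flow is a strict local minimum, up to phase shift, of a stationary potential. This also decides the degenerate cases that linearization leaves open. The local inequality cannot be relaxed for any internally stable component. Under explicit bounds on damping and time constants, it holds for synchronous generators, grid-forming inverters with inner current loops, voltage compensators of arbitrary gain, and grid-following inverters with a common response time.

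**Keywords:** Power systems, Small-signal stability, Inner current control, Popov multiplier.

## 1. Introduction

It is useful to know when the stability of a power system can be read from its stationary power flow. Nishino et al. (2025) gave such a condition, in the form of a matrix inequality, for lossless networks of two-axis generators and two types of grid-forming inverters. Their argument rests on passivity. However, an inverter that tracks a current reference with a lag while supporting the voltage is not passive in their sense, however small the lag is; see Section 3.1.

This paper replaces passivity by a local condition that we call $T$-damping, where $T>0$ is common to all buses. For connected lossless networks and components that are regular in the sense of Definition 1, we prove the following.

- **(i)** If all components are $T$-damped, one of them strictly, then asymptotic stability is equivalent to the internal stability of each component together with a stationary condition. This holds even if the linearization is degenerate.
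- **(ii)** The class of $T$-damped components is maximal. Any internally stable component outside it can be combined with four $T$-damped inverters so that the stationary condition holds and an oscillation grows.
- **(iii)** For the two inverter models of Nishino et al. (2025), $T$-damping is equivalent to one closed-form inequality. Closed-form sufficient conditions hold for generators and current-controlled inverters.

We next compare these facts with earlier work. Every connected system of Nishino et al. (2025) with nonzero synchronizing coefficients $\gamma_i$ satisfies our assumptions for small $T$. Fact (i) recovers their theorem in the nondegenerate case and corrects it in the degenerate case, where their inequality is not sufficient (Section 4.1).

The closest later result is that of Bačić et al. (2026). They give an exact criterion and an eigenvalue count for devices of arbitrary order that impose the bus voltage and are strictly passive after a static loop shift. Ginzburg-Ganz et al. (2026) treat swing equations with constant power loads at arbitrary buses. Like the DC gain condition for negative imaginary systems (Lanzon and Petersen, 2008), both criteria rely on passivity, and both leave nonlinear stability undecided in the degenerate case. Our components take the bus voltage as an input, so our theorem does not literally contain these two results. For lossy networks, Ishizaki et al. (2026) characterize static bifurcations but do not exclude oscillatory instability.

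The limitations of passivity for inverters are discussed by Dey and Kulkarni (2021) and Peng et al. (2026). Our weight $1+Ts$ is the multiplier of Popov (1961), and common multipliers are an established tool for decentralized stability certificates (Pates and Mallada, 2019; Gorbunov et al., 2026; Hallinan and Lestas, 2026). Here the multiplier yields a necessary and sufficient condition. The eigenvalue count adapts the homotopy of Bačić et al. (2026). The nonlinear argument combines a velocity term in the manner of Krasovskii (1963) with the length estimate that Absil and Kurdyka (2006) use for gradient flows. Fact (ii) follows the idea of converse passivity theorems (Colgate and Hogan, 1988; Khong et al., 2023), with the constraint that the destabilizing environment must consist of inverters at a consistent power flow.

Section 2 describes the model. Section 3 states and proves the results. Section 4 gives examples that can be checked by hand, and Section 5 concludes.

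## 2. Power System Model

We write $\mathrm j$ for the imaginary unit, $\operatorname{He}Z:=(Z+Z^{\mathsf H})/2$, and $[c]_+:=\max\{c,0\}$. The unit vectors of $\mathbb R^2$ are $e_1,e_2$. Stationary values carry a star, which is omitted in the coefficients of linearized equations.

### 2.1 Transmission Network Model

Consider a connected lossless network with $N\ge1$ buses and line susceptances $b_{il}>0$, and let $-B$ be its weighted Laplacian. The voltage phasors $\boldsymbol V_i=V_ie^{\mathrm j\theta_i}$, with $V_i>0$ and $\theta_i\in\mathbb R$, satisfy $\boldsymbol I=\mathrm jB\boldsymbol V$ and $P_i+\mathrm jQ_i=\boldsymbol V_i\overline{\boldsymbol I_i}$. With $v_i:=(\theta_i,V_i)$ and $y_i:=(P_i,Q_i/V_i)$, the power balance is

$$
y=\nabla U_0(v),\qquad U_0(v):=-\frac12\sum_{i,l}B_{il}V_iV_l\cos(\theta_i-\theta_l). \tag{1}
$$

We fix a solution $(v^\star,y^\star)$ and define

$$
L:=\nabla^2U_0(v^\star),\qquad \Lambda_i:=\begin{bmatrix}Q_i&-P_i/V_i\\-P_i/V_i&0\end{bmatrix}.
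$$

Let $\iota_i:=e^{-\mathrm j\theta_i}\Delta\boldsymbol I_i$. Linearizing $P_i+\mathrm jQ_i=\boldsymbol V_i\overline{\boldsymbol I_i}$ gives

$$
\Delta y_i+\Lambda_i\Delta v_i=(V_i\operatorname{Re}\iota_i,\,-\operatorname{Im}\iota_i). \tag{2}
$$

Since $\Delta\boldsymbol V_i=e^{\mathrm j\theta_i}(\Delta V_i+\mathrm jV_i\Delta\theta_i)$, the symmetric matrix $\hat L:=L+\operatorname{diag}(\Lambda_i)$ satisfies

$$
\Delta v^{\mathsf T}\hat L\Delta v=\sum_i\operatorname{Im}\bigl(\Delta\boldsymbol V_i\overline{\Delta\boldsymbol I_i}\bigr)=\sum_{\text{lines}}b_{il}|\Delta\boldsymbol V_i-\Delta\boldsymbol V_l|^2. \tag{3}
$$

Thus $\hat L\succeq0$ at every power flow, although $L$ may be indefinite.

### 2.2 General Component Model

The component at Bus $i$ is a finite-dimensional system

$$
\dot x_i=f_i(x_i,v_i),\qquad y_i=h_i(x_i,v_i) \tag{4}
$$

with an equilibrium $(x_i^\star,v_i^\star,y_i^\star)$. It is invariant under phase shifts. That is, for a continuous one-parameter group of isometries $R_{i,c}$, the map $(x_i,\theta_i)\mapsto(R_{i,c}x_i,\theta_i+c)$ preserves solutions and outputs. In the models below, $R_{i,c}$ shifts internal angles and rotates current phasors.

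**Definition 1.** A component is **regular** if the following hold.

1. The maps $f_i$ and $h_i$ are real analytic near the equilibrium.
2. The Jacobian $\mathsf A_i:=\partial f_i/\partial x_i$ at the equilibrium has no eigenvalue on the imaginary axis.
3. For constant $v_i$ near $v_i^\star$, the locally unique steady state $\bar x_i(v_i)$ delivers $P_i=P_i^\star$ and $Q_i=q_i(V_i)$ for some function $q_i$.

Let $\nu_i$ be the number of eigenvalues of $\mathsf A_i$ in the open right half-plane. We call the component internally stable if $\nu_i=0$. Let $K_i(s)$ be the transfer matrix from $\Delta v_i$ to $-\Delta y_i$. Regularity gives

$$
K_i(0)=\Gamma_i:=\operatorname{diag}(0,\kappa_i),\qquad \kappa_i:=-\frac{d}{dV}\frac{q_i(V)}{V}\bigg|_{V=V_i^\star}. \tag{5}
$$

We also define $Y_i(s):=K_i(s)-\Lambda_i$. By (2), this is the incremental admittance of the component in fixed real coordinates.

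Components connected in parallel form one component, for which $K_i$, $Y_i$, $q_i$, and $\nu_i$ add. A bus without a device carries the zero component. We drop the bus index when discussing a single device.

### 2.3 Synchronous Generator Model

Let $V_{\rm d}:=V\sin(\delta-\theta)$ and $V_{\rm q}:=V\cos(\delta-\theta)$. The two-axis generator obeys

$$
m\ddot\delta+d\dot\delta=P^\star-P,\qquad P=V_{\rm q}I_{\rm q}+V_{\rm d}I_{\rm d},\qquad Q=V_{\rm q}I_{\rm d}-V_{\rm d}I_{\rm q} \tag{6}
$$

and

$$
\begin{aligned}
\tau_{\rm d}\dot E_{\rm q}&=-E_{\rm q}-(X_{\rm d}-X'_{\rm d})I_{\rm d}+V_{\rm fd},& I_{\rm d}&=(E_{\rm q}-V_{\rm q})/X'_{\rm d},\\
\tau_{\rm q}\dot E_{\rm d}&=-E_{\rm d}+(X_{\rm q}-X'_{\rm q})I_{\rm q},& I_{\rm q}&=(V_{\rm d}-E_{\rm d})/X'_{\rm q}.
\end{aligned}
$$

Here $m=M/\omega_0$ and $d=D/\omega_0$ are the inertia and damping divided by the nominal angular frequency. These constants, the time constants, and the reactances are positive, with $X'_{\rm d}<X_{\rm d}$ and $X'_{\rm q}<X_{\rm q}$.

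The constant field voltage $V_{\rm fd}=V^\star_{\rm fd}$ is chosen to realize the given power flow, at which

$$
\delta^\star-\theta^\star=\phi:=\arctan\frac{P}{Q+V^2/X_{\rm q}}.
$$

We use the following functions of the power flow and the synchronous reactances:

$$
\begin{aligned}
\gamma&:=Q+\frac{V^2\cos^2\phi}{X_{\rm q}}+\frac{V^2\sin^2\phi}{X_{\rm d}},\qquad
\mu:=\frac PV+\Bigl(\frac1{X_{\rm q}}-\frac1{X_{\rm d}}\Bigr)V\sin\phi\cos\phi,\\
\sigma&:=\frac{X_{\rm q}}{V^2}\Bigl\{P^2+\Bigl(Q+\frac{V^2}{X_{\rm q}}\Bigr)^2\Bigr\}+X_{\rm d}\Bigl(\frac1{X_{\rm q}}-\frac1{X_{\rm d}}\Bigr)^2V^2\sin^2\phi .
\end{aligned}
$$

### 2.4 Inverter Models

*VSG and FDC models.* The virtual synchronous generator (VSG) is (6) with

$$
I_{\rm d}=(V^\star_{\rm fd}-V_{\rm q})/X_{\rm d},\qquad I_{\rm q}=V_{\rm d}/X_{\rm q}.
$$

Frequency droop control (FDC) is the case $m=0$. These are the two inverter models of Nishino et al. (2025).

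*Inner current loop.* A current-controlled inverter runs a reference model that is driven by the bus voltage and uses its own computed power in (6). The injected current follows the current $\boldsymbol I^\circ$ of this model according to

$$
T_{\rm c}\dot{\boldsymbol I}=-\boldsymbol I+\boldsymbol I^\circ .
$$

If $Y^\circ$ is the admittance of the reference model, then (2) gives

$$
Y(s)=\frac{Y^\circ(s)}{1+T_{\rm c}s}. \tag{7}
$$

*Grid-following model.* This is a current-controlled inverter with the static reference model $P^\circ=P^\star$, $Q^\circ=q(V)$, where $q$ is any analytic volt–var curve. We call it a **compensator** if $P^\star=Q^\star=0$ and $\kappa\ge0$.

### 2.5 Entire Power System Model

The power system consists of (1) and (4). Its equilibrium set is the set of all uniform phase shifts of $(x^\star,v^\star)$. We keep the stability notion of Nishino et al. (2025).

**Definition 2.** The power flow is **small-signal stable** if its equilibrium set is locally asymptotically stable for the nonlinear system.

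## 3. Main Result

### 3.1 Characterization of Small-Signal Stability

The local condition is the following.

**Definition 3.** Let $T>0$. A regular component is **$T$-damped** if

$$
W(\omega;T):=\operatorname{He}\Bigl[\Bigl(T+\frac1{\mathrm j\omega}\Bigr)Y(\mathrm j\omega)\Bigr]\succeq0\qquad\text{for all }\omega>0 .
$$

It is **strictly $T$-damped** if $W(\omega;T)\succeq\varepsilon I$ for some $\varepsilon>0$ and all $\omega>0$.

Passivity with input $-\Delta y$ and output $\Delta\dot v$ requires $W(\omega;0)\succeq0$, and hence $\operatorname{Im}Y_{22}(\mathrm j\omega)\ge0$. For an internally stable inverter with $T_{\rm c}>0$, the entry $Y_{22}$ is stable and strictly proper. The Kramers–Kronig relation then gives

$$
\kappa=Y_{22}(0)=-\frac2\pi\int_0^\infty\frac{\operatorname{Im}Y_{22}(\mathrm j\omega)}{\omega}\,d\omega .
$$

Thus no such inverter with $\kappa>0$ is passive.

Define the stationary potential

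$$
\Phi(v):=U_0(v)-U_0(v^\star)-\sum_{i=1}^N\Bigl\{P_i^\star(\theta_i-\theta_i^\star)+\int_{V_i^\star}^{V_i}\frac{q_i(V)}V\,dV\Bigr\}.
$$

It is invariant under uniform phase shifts because $\sum_iP_i^\star=0$. Its gradient vanishes at $v^\star$, where its Hessian is

$$
\Xi_0:=\operatorname{diag}(\Gamma_i)+L .
$$

Let $n_-(\Xi_0)$ be the number of negative eigenvalues of $\Xi_0$.

**Theorem 1.** Suppose that, for some $T>0$, all components are regular and $T$-damped, and at least one is strictly $T$-damped.

**(a)** The algebraic equations determine $v$ locally as a function of $x$. Counted with algebraic multiplicity, the linearized system has $\sum_i\nu_i+n_-(\Xi_0)$ eigenvalues in the open right half-plane, $\dim\ker\Xi_0$ at the origin, and none elsewhere on the imaginary axis.

**(b)** The power flow is small-signal stable if and only if

$$
\nu_i=0\quad\text{for all }i, \tag{8a}
$$

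$$
\Phi(v)>0\quad\text{for all }v\text{ near }v^\star\text{ that are not phase shifts of }v^\star. \tag{8b}
$$

If $\operatorname{rank}\Xi_0=2N-1$, then (8b) is equivalent to $\Xi_0\succeq0$.

The next result shows that no further internally stable regular component can be admitted.

**Theorem 2.** Let $T>0$, and consider a regular, internally stable component that is not $T$-damped. There are two single-bus systems, each consisting of this component and four VSG or FDC inverters with or without current loops, with the following properties.

1. They have the same power flow and the same reactances. Both have locally uniquely solvable algebraic equations and satisfy (8) with $\operatorname{rank}\Xi_0=2N-1$.
2. In both, the four inverters are $T$-damped, at least one of them strictly.
3. The first is small-signal stable, while the second has a nonreal eigenvalue with positive real part.

For the models of Section 2, the assumptions take an explicit form.

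**Proposition 1.** The grid-following model is regular with $\nu=0$. If $\gamma\neq0$, the generator, VSG, and FDC models are regular, with $\nu=0$ for $\gamma>0$ and $\nu=1$ for $\gamma<0$. Their function $q$ depends only on the power flow and the synchronous reactances, and

$$
\kappa=\frac{\sin^2\phi}{X_{\rm q}}+\frac{\cos^2\phi}{X_{\rm d}}-\frac{\mu^2}\gamma . \tag{9}
$$

A current loop preserves regularity, $\nu$, and $q$. For these regular models, the following hold.

**(a)** A VSG or FDC without a current loop is $T$-damped if and only if

$$
\frac{\sigma d}T\ \ge\ \gamma(\sigma-\gamma)+\frac14\Bigl[2\gamma-\sigma-\frac{d^2}m\Bigr]_+^2, \tag{10}
$$

where the last term is zero for $m=0$. It is strictly $T$-damped if and only if (10) is strict.

**(b)** A VSG or FDC with a current loop is $T$-damped if $T_{\rm c}\le T$ and $d\ge\gamma(T-T_{\rm c})$.

**(c)** A grid-following inverter with $T_{\rm c}=T$ is $T$-damped for every $P^\star$ and $q$. A compensator is $T$-damped for every $T_{\rm c}\le T$.

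**(d)** Let $\tau'_{\rm d}:=\tau_{\rm d}X'_{\rm d}/X_{\rm d}$ and $c_{\rm d}:=V_{\rm d}^2(1/X'_{\rm d}-1/X_{\rm d})$, and define $\tau'_{\rm q}$ and $c_{\rm q}$ likewise. A generator is strictly $T$-damped if

$$
T<\min\{\tau'_{\rm d},\tau'_{\rm q}\},\qquad \frac dT\ge\gamma+\frac{c_{\rm d}\tau'_{\rm d}}{\tau'_{\rm d}-T}+\frac{c_{\rm q}\tau'_{\rm q}}{\tau'_{\rm q}-T}. \tag{11}
$$

With (9), $\Gamma_i$ is the matrix of Nishino et al. (2025), and (8a) is their condition $\gamma_i>0$. Both (10) and (11) hold strictly for small $T$. Hence, for their models with $\gamma_i\ne0$, Theorem 1 requires no restriction on inertia, damping, or time constants. When current loops are present, the natural choice of $T$ is the largest of their time constants. The gains of the compensators affect $\Phi$ but not the assumptions.

### 3.2 Proof of the Eigenvalue Count

We prove Theorem 1(a). Define

$$
\Xi(s):=L+\operatorname{diag}(K_i(s))=\hat L+\operatorname{diag}(Y_i(s)),\qquad F(s):=\frac{(1+Ts)\Xi(s)-\Xi_0}s .
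$$

Since $\Xi(0)=\Xi_0$, the matrix $F$ is proper and has no pole on the imaginary axis. Since $\hat L$ and $\Xi_0$ are real symmetric,

$$
\operatorname{He}F(\mathrm j\omega)=T\hat L+\operatorname{diag}\bigl(W_i(\omega;T)\bigr),\qquad\omega>0 .
$$

By (3) and connectedness, a vector in $\ker\hat L$ that vanishes at the strictly damped bus is zero. Hence, for some $\varepsilon>0$,

$$
\operatorname{He}F(\mathrm j\omega)\succeq\varepsilon I. \tag{12}
$$

By conjugation and continuity, (12) holds for all $\omega\in\mathbb R\cup\{\infty\}$. In particular, $\Xi(\infty)=F(\infty)/T$ is nonsingular. This matrix is the Jacobian of $\nabla U_0(v)-h(x,v)$ with respect to $v$, so the algebraic equations define $v=v(x)$ locally.

Let $\mathsf A,\mathsf B,\mathsf C$ be the Jacobians $\partial f/\partial x$, $\partial f/\partial v$, $\partial h/\partial x$. Then

$$
\Xi(s)=\Xi(\infty)-\mathsf C(sI-\mathsf A)^{-1}\mathsf B .
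$$

The derivative of $v(x)$ at $x^\star$ is $J:=\Xi(\infty)^{-1}\mathsf C$. The linearized system has the matrix $\mathcal A:=\mathsf A+\mathsf BJ$, and

$$
\det(sI-\mathcal A)=\det(sI-\mathsf A)\,\frac{\det\Xi(s)}{\det\Xi(\infty)} . \tag{13}
$$

Let $r:=\dim\ker\Xi_0$. For $\alpha\in[0,1]$, put $F_\alpha:=(1-\alpha)F+\alpha I$ and

$$
\psi_\alpha(s):=\frac{\det(\Xi_0+sF_\alpha(s))}{s^r(1+s)^{2N-r}} .
$$

This function is jointly continuous in $(\alpha,s)$ and nonzero on the imaginary axis, including infinity, for the following reasons.

- At $s=\mathrm j\omega\ne0$, the imaginary part of $z^{\mathsf H}(\Xi_0+sF_\alpha)z$ is $\omega z^{\mathsf H}(\operatorname{He}F_\alpha)z$, which is nonzero for $z\neq0$.
- At infinity, $\psi_\alpha=\det F_\alpha(\infty)\ne0$.
- Near the origin, diagonalize $\Xi_0$ orthogonally and divide the $r$ columns belonging to its kernel by $s$. Then $\psi_\alpha(0)$ is the product of the nonzero eigenvalues of $\Xi_0$ and the determinant of the compression of $F_\alpha(0)$ to $\ker\Xi_0$. This determinant is nonzero by (12).

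By the argument principle, the number of zeros minus the number of poles of $\psi_\alpha$ in the open right half-plane does not depend on $\alpha$. At $\alpha=1$, it is $n_-(\Xi_0)$. At $\alpha=0$, the numerator of $\psi_\alpha$ is $(1+Ts)^{2N}\det\Xi(s)$. By (13), the difference is then the number of unstable eigenvalues of $\mathcal A$ minus $\sum_i\nu_i$.

Finally, $\psi_0$ and $\det(sI-\mathsf A)$ do not vanish on the imaginary axis. Thus the only eigenvalue of $\mathcal A$ on the axis is zero, with multiplicity $r$. ∎

### 3.3 Proof of Sufficiency

We turn to Theorem 1(b). If some $\nu_i>0$ or $n_-(\Xi_0)>0$, then (8) fails. By part (a), the equilibrium then has a nontrivial unstable manifold, so the equilibrium set is unstable. In this subsection and the next, we may therefore assume

$$
\nu_i=0\ \text{ for all }i,\qquad\Xi_0\succeq0 .
$$

The components have no storage functions at our disposal, so we build a Lyapunov function from $\Phi$ and the velocity $w(x):=f(x,v(x))$.

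#### 3.3.1 Lyapunov Function

Below, $o(1)$ refers to $x\to x^\star$. At $v=v(x)$, the mean value formula gives

$$
\begin{aligned}
\nabla\Phi(v)&=h(x,v)-h(\bar x(v),v)=(\mathsf C+o(1))(x-\bar x(v)),\\
w&=f(x,v)-f(\bar x(v),v)=(\mathsf A+o(1))(x-\bar x(v)).
\end{aligned}
$$

Hence, along solutions,

$$
\nabla\Phi=(\mathsf C\mathsf A^{-1}+o(1))w,\qquad\dot v=(J+o(1))w,\qquad\dot w=(\mathcal A+o(1))w. \tag{14}
$$

Since $\Xi_0=\Xi(\infty)+\mathsf C\mathsf A^{-1}\mathsf B$, the map $w\mapsto u=Jw$ is an isomorphism from $\ker\mathcal A$ onto $\ker\Xi_0$, with inverse $w=-\mathsf A^{-1}\mathsf Bu$. For such a pair, (12) gives

$$
(\mathsf C\mathsf A^{-1}w)^{\mathsf T}Jw=-u^{\mathsf T}\Xi'(0)u=-u^{\mathsf T}F(0)u\le-\varepsilon|u|^2, \tag{15}
$$

where we used $\Xi'(0)=\mathsf C\mathsf A^{-2}\mathsf B$ and $F(0)=\Xi'(0)+T\Xi_0$.

Since $\dim\ker\mathcal A=r$, part (a) shows that the zero eigenvalue of $\mathcal A$ is semisimple and that all other eigenvalues have negative real parts. A Lyapunov equation on the stable subspace therefore yields $\Pi\succeq0$ with $\Pi\mathcal A+\mathcal A^{\mathsf T}\Pi\preceq0$, where both matrices have kernel $\ker\mathcal A$. By (15), after multiplying $\Pi$ by a large constant, the quadratic form

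$$
(\mathsf C\mathsf A^{-1}w)^{\mathsf T}Jw+2w^{\mathsf T}\Pi\mathcal Aw
$$

is negative definite. Define

$$
\mathcal V(x):=\Phi(v(x))+w(x)^{\mathsf T}\Pi w(x).
$$

By (14), $\dot{\mathcal V}\le-c_1|w|^2$ near $x^\star$ for some $c_1>0$.

#### 3.3.2 Length of Trajectories

The gradient inequality of Łojasiewicz (1965) states that a real analytic function $\Phi$ with $\Phi(v^\star)=0$ satisfies $|\Phi|^{1-\beta}\le c|\nabla\Phi|$ near $v^\star$, for some $c>0$ and $\beta\in(0,\frac12]$. Combining it with (14) and $2(1-\beta)\ge1$, we obtain

$$
|\mathcal V|^{1-\beta}\le c_2|w| \tag{16}
$$

on a small closed ball $\mathcal O$ centered at $x^\star$. Wherever $\mathcal V\ne0$ in $\mathcal O$, it follows that

$$
\frac d{dt}\bigl(\operatorname{sgn}(\mathcal V)|\mathcal V|^\beta\bigr)\le-c_3|\dot x|,\qquad c_3:=\beta c_1/c_2 . \tag{17}
$$

Now assume (8b), and shrink $\mathcal O$ so that $\mathcal V\ge0$ on it. An interior point with $\mathcal V=0$ is then an equilibrium, because $\mathcal V$ cannot decrease further. By (17), the length of a trajectory while it stays in $\mathcal O$ is at most $\mathcal V(x(0))^\beta/c_3$.

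A trajectory starting close to $x^\star$ therefore remains close to $x^\star$ and converges to an equilibrium. At the limit, (16) gives $\Phi=\mathcal V=0$. By (8b) and the local uniqueness of $\bar x(v)$, the limit belongs to the equilibrium set. Phase shifts act isometrically, so the same estimates hold uniformly along this set. This proves sufficiency. ∎

### 3.4 Proof of Necessity

Suppose that (8b) fails. If $\Phi\ge0$ near $v^\star$, then $\Phi$ has zeros $v_0$ arbitrarily close to $v^\star$ that are not phase shifts of it. They are local minima, so $(\bar x(v_0),v_0)$ are equilibria outside the equilibrium set. Hence this set is not attractive.

It remains to treat the case where $\Phi(v_0)<0$ for points $v_0$ arbitrarily close to $v^\star$. We first find nearby states with $\mathcal V<0$.

By the implicit function theorem, $\mathcal S:=\{x:w(x)\in\ker\mathcal A\}$ is a manifold near $x^\star$, with tangent space $\ker\mathcal A$ at $x^\star$. On $\mathcal S$, we have $\mathcal V(x)=\Phi(v(x))$ and $u:=Jw(x)\in\ker\Xi_0$, and $|w|$ is bounded by a constant multiple of $|u|$. For fixed $\rho>0$, consider

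$$
\mathcal S\times(\ker\Xi_0)^\perp\ni(x,n)\ \longmapsto\ v(x)+n-\rho Jw(x).
$$

Its derivative at $(x^\star,0)$ is the isomorphism $(\Delta x,n)\mapsto J\Delta x+n$. Thus every $v_0$ near $v^\star$ has the form $v(x)+n-\rho u$, with $(x,n)\to(x^\star,0)$ as $v_0\to v^\star$. Taylor's formula at $v(x)$, together with (14), (15), and $\Xi_0u=0$, gives

$$
\Phi(v_0)-\Phi(v(x))\ge\rho\varepsilon|u|^2-c_4|u||n|+c_5|n|^2+o(|u|^2+|n|^2),
$$

where $c_4,c_5>0$ do not depend on $\rho$. Fix $\rho$ with $4\rho\varepsilon c_5>c_4^2$. Then $\mathcal V(x)\le\Phi(v_0)<0$ for the above points $v_0$ that are close enough to $v^\star$.

Along the trajectory from such an $x$, (16) bounds $|w|$ away from zero while the trajectory stays in $\mathcal O$. Since $\dot{\mathcal V}\le-c_1|w|^2$ and $\mathcal V$ is bounded on $\mathcal O$, the trajectory reaches $\partial\mathcal O$. If it starts in the inner half of $\mathcal O$, then (17) gives $\mathcal V\le-c_6$ at the exit point, with $c_6>0$ independent of $x$.

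By (16), the compact set $\partial\mathcal O\cap\{\mathcal V\le-c_6\}$ contains no equilibrium. It therefore has positive distance from the equilibrium set, which is thus unstable. This proves necessity.

Finally, if $\operatorname{rank}\Xi_0=2N-1$, then $\ker\Xi_0$ is the phase shift direction. The last assertion of Theorem 1 is then the second derivative test. ∎

### 3.5 Proof of the Damping Conditions

We prove Proposition 1, using the energy functions of Nishino et al. (2025) with the constant inputs included.

#### 3.5.1 Common Form of the Models

For the VSG and FDC, let $\xi:=\delta$ and

$$
U:=\frac{V_{\rm d}^2}{2X_{\rm q}}+\frac{(V^\star_{\rm fd}-V_{\rm q})^2}{2X_{\rm d}}-P^\star\delta .
$$

For the generator, let $\xi:=(\delta,E_{\rm q},E_{\rm d})$ and

$$
U:=\frac{(V_{\rm d}-E_{\rm d})^2}{2X'_{\rm q}}+\frac{(E_{\rm q}-V_{\rm q})^2}{2X'_{\rm d}}+\frac{(E_{\rm q}-V^\star_{\rm fd})^2}{2(X_{\rm d}-X'_{\rm d})}+\frac{E_{\rm d}^2}{2(X_{\rm q}-X'_{\rm q})}-P^\star\delta .
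$$

Each model reads $\mathcal M\ddot\xi+\mathcal D\dot\xi=-\nabla_\xi U$ and $y=-\nabla_vU$. Let $H$ and $H_{\xi v}$ be the $\xi\xi$ and $\xi v$ blocks of $\nabla^2U$. For the VSG and FDC, $(\mathcal M,\mathcal D,H)=(m,d,\gamma)$. For the generator, $\mathcal M=\operatorname{diag}(m,0,0)$ and

$$
\mathcal D=\operatorname{diag}(d,\tau'_{\rm d}h_{\rm d},\tau'_{\rm q}h_{\rm q}),\qquad
H=\begin{bmatrix}\gamma+c_{\rm d}+c_{\rm q}&V_{\rm d}/X'_{\rm d}&-V_{\rm q}/X'_{\rm q}\\V_{\rm d}/X'_{\rm d}&h_{\rm d}&0\\-V_{\rm q}/X'_{\rm q}&0&h_{\rm q}\end{bmatrix},
$$

where $h_{\rm d}:=X_{\rm d}/\{X'_{\rm d}(X_{\rm d}-X'_{\rm d})\}$ and $h_{\rm q}$ is defined likewise. We have $(V_{\rm d}/X'_{\rm d})^2=c_{\rm d}h_{\rm d}$ and $(V_{\rm q}/X'_{\rm q})^2=c_{\rm q}h_{\rm q}$. Thus the Schur complement of the lower block of $H$ is $\gamma$.

The eigenvalues at a fixed bus voltage are the roots of $\det Z(s)$, where $Z(s):=s^2\mathcal M+s\mathcal D+H$. The imaginary part of $\zeta^{\mathsf H}Z(s)\zeta=0$ shows that every root with $\operatorname{Re}s\ge0$ is real. For $s\ge0$, we have $Z'(s)\succ0$, and $Z(s)\succ0$ for large $s$. Hence, for $\gamma\ne0$, there is no root on the imaginary axis and $\nu=n_-(H)$, as claimed.

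In steady state, all three models satisfy $P=P^\star$ and the algebraic equations of the VSG. They are therefore regular and share the same $q$. A current loop adds only the double eigenvalue $-1/T_{\rm c}$ and does not change the steady-state output. This also proves the claim for the grid-following model.

Linearization gives

$$
Y(s)=Y_\infty-H_{\xi v}^{\mathsf T}Z(s)^{-1}H_{\xi v},\qquad
Y_\infty=\frac{\nabla_vV_{\rm d}\nabla_vV_{\rm d}^{\mathsf T}}{X_{\rm q}}+\frac{\nabla_vV_{\rm q}\nabla_vV_{\rm q}^{\mathsf T}}{X_{\rm d}}\succ0, \tag{18}
$$

with the transient reactances in $Y_\infty$ for the generator. For the VSG and FDC, $H_{\xi v}^{\mathsf T}=\nabla_vP=(-\gamma,\mu)$, and (18) at $s=0$ gives (9).

#### 3.5.2 Verification of the Inequalities

For $t\ge0$, $z\in\mathbb C^2$, and $\zeta:=Z(\mathrm j\omega)^{-1}H_{\xi v}z$, equation (18) yields

$$
z^{\mathsf H}W(\omega;t)z=t\,z^{\mathsf H}Y_\infty z+\zeta^{\mathsf H}(\mathcal D-tH+t\omega^2\mathcal M)\zeta . \tag{19}
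$$

By a Schur complement, (11) implies $\mathcal D-TH\succeq0$. Hence $W(\omega;T)\succeq TY_\infty$, which proves (d).

For an inverter with a current loop, let $W^\circ$ belong to its reference model. From (7),

$$
W(\omega;T)=\frac{W^\circ(\omega;T-T_{\rm c})+\omega^2TT_{\rm c}\,W^\circ(\omega;0)}{1+\omega^2T_{\rm c}^2}. \tag{20}
$$

Equations (19) and (20) prove (b). For the grid-following model, $W^\circ(\omega;t)=t(\Gamma-\Lambda)$. This vanishes at $t=0$ and is positive semidefinite for a compensator when $t\ge0$. Thus (20) proves (c).

For (a), equation (18) gives

$$
W(\omega;T)=TY_\infty+\frac{d-T\gamma+Tm\omega^2}{(\gamma-m\omega^2)^2+d^2\omega^2}\,\nabla_vP\,\nabla_vP^{\mathsf T}.
$$

We have

$$
\nabla_vP=\Bigl(\frac{V_{\rm q}}{X_{\rm q}}+I_{\rm d}\Bigr)\nabla_vV_{\rm d}+\Bigl(I_{\rm q}-\frac{V_{\rm d}}{X_{\rm d}}\Bigr)\nabla_vV_{\rm q}.
$$

Using $I_{\rm q}=V_{\rm d}/X_{\rm q}$ and $|V_{\rm q}+X_{\rm q}I_{\rm d}|=|\boldsymbol V+\mathrm jX_{\rm q}\boldsymbol I|$, we obtain $\nabla_vP^{\mathsf T}Y_\infty^{-1}\nabla_vP=\sigma$. Therefore $W(\omega;T)\succeq0$ if and only if

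$$
m^2\omega^4+\{d^2-m(2\gamma-\sigma)\}\omega^2+\frac{\sigma d}T-\gamma(\sigma-\gamma)\ge0 .
$$

Minimizing over $\omega^2\ge0$ gives (10). The strict version follows because $W$ extends continuously to $[0,\infty]$ with $W(\infty;T)=TY_\infty\succ0$. ∎

### 3.6 Proof of Maximality

We prove Theorem 2. Let the given component have the operating point $(V,P,Q)$ and the data $K_\ast,Y_\ast,\kappa_\ast$. Since it is not $T$-damped, there are $\omega>0$ and $z\in\mathbb C^2$ with

$$
\operatorname{Im}\bigl[(1+\mathrm j\omega T)z^{\mathsf H}Y_\ast(\mathrm j\omega)z\bigr]<0. \tag{21}
$$

Connect the following four inverters in parallel with it, each with $X_{\rm d}=X_{\rm q}=X_\ell$. The positive parameters $X_0$, $t$, and $\eta$ will be chosen in this order.

| Inverter $\ell$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $(P_\ell,Q_\ell)$ | $(-P,-Q)$ | $(\eta,0)$ | $(-\eta,0)$ | $(0,0)$ |
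| $X_\ell$ | $X_0$ | $V^3t/\eta$ | $V^3/(t\eta)$ | $1/\eta$ |

The total injection is zero. Hence $\Xi$ is the sum of the five matrices $K$, and also the sum of the five matrices $Y$. With $G:=\operatorname{diag}(V^2,1)$, the admittances without current loops are

$$
Y_\ell^\circ(s)=\frac G{X_\ell}-\frac{a_\ell a_\ell^{\mathsf T}}{m_\ell s^2+d_\ell s+\gamma_\ell},\qquad a_\ell:=\Bigl(\gamma_\ell,-\frac{P_\ell}V\Bigr),\qquad\gamma_\ell=Q_\ell+\frac{V^2}{X_\ell}.
$$

#### 3.6.1 Stable System

Take $X_0$ small enough that $\gamma_0>0$. Run all four inverters as FDC without current loops, with $d_\ell=T\gamma_\ell$. They are strictly $T$-damped by (19).

Since $a_0=K_0(\infty)e_1$ and $e_1^{\mathsf T}a_0=\gamma_0$, we have

$$
K_0(s)^{-1}=K_0(\infty)^{-1}+\frac{e_1e_1^{\mathsf T}}{d_0s},\qquad\det K_0(s)=\frac{d_0s}{d_0s+\gamma_0}\det K_0(\infty).
$$

Both $K_0(\infty)^{-1}$ and $1/d_0$ are $O(X_0)$. By internal stability and (5), $K_\ast(s)$ and $K_\ast(s)e_1/s$ are bounded on the closed right half-plane. We can therefore fix $X_0$ so small that $\|K_\ast K_0^{-1}\|\le\frac12$ there and, by (9), $\kappa_\ast+\kappa_0>0$.

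For fixed $t$, each of $K_1,K_2,K_3$ is $\eta$ times a fixed stable matrix whose first column vanishes at $s=0$. For all small $\eta$, we thus have $\|\Xi K_0^{-1}-I\|\le\frac34$ on the closed right half-plane, including infinity. We also have $\Xi_0=\operatorname{diag}(0,\kappa_{\rm tot})$ with $\kappa_{\rm tot}>0$, so (8) holds.

In particular, $\Xi(\infty)$ is nonsingular. By (13), the zero eigenvalue is simple and all other eigenvalues have negative real parts. The curve of equilibria is therefore normally attracting, and the power flow is small-signal stable.

#### 3.6.2 Unstable System

Keep Inverter 3 unchanged. Give Inverters 0, 1, and 2 current loops with $T_{\rm c}=T$, and run Inverters 1 and 2 as VSGs. By Proposition 1(b), these three are $T$-damped for all inertia and damping constants. Condition (8) is unaffected.

As $d_0\to\infty$, $Y_0^\circ(\mathrm j\omega)$ tends to a real symmetric matrix. By (21), we can fix $d_0$ so large that

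$$
p:=-\{(1+\mathrm j\omega T)Y_\ast(\mathrm j\omega)+Y_0^\circ(\mathrm j\omega)\}z
$$

satisfies $\operatorname{Im}(z^{\mathsf H}p)>0$.

For a real unit vector $u$, put $g(u):=\operatorname{Im}\bigl[(u^{\mathsf T}p)\overline{(u^{\mathsf T}z)}\bigr]$. Every orthonormal pair satisfies

$$
g(u_1)+g(u_2)=\operatorname{Im}(z^{\mathsf H}p)>0.
$$

Rotating the pair through $\pi/2$ exchanges the two terms, so they are equal, and hence positive, for some pair. After a further small rotation, both remain positive and neither vector lies on a coordinate axis. Up to relabeling, $u_1\parallel(1,-t)$ and $u_2\parallel(t,1)$ for some $t>0$. This fixes $t$, and the table gives

$$
a_1=\frac\eta V(1/t,-1)\parallel u_1,\qquad a_2=\frac\eta V(t,1)\parallel u_2 .
$$

Define

$$
S_\eta(s):=(1+Ts)\{Y_\ast(s)+Y_3^\circ(s)\}+Y_0^\circ(s)+\frac G{X_1}+\frac G{X_2}.
$$

Then $S_\eta(\mathrm j\omega)z\to-p$ as $\eta\to0$, and

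$$
(1+Ts)\Xi(s)=S_\eta(s)-\sum_{\ell=1}^2\frac{|a_\ell|^2u_\ell u_\ell^{\mathsf T}}{m_\ell s^2+d_\ell s+\gamma_\ell}.
$$

Thus, for small $\eta$ and $s$ near $\mathrm j\omega$, we have $\Xi(s)z=0$ provided that

$$
m_\ell s^2+d_\ell s=-\gamma_\ell+|a_\ell|^2\frac{u_\ell^{\mathsf T}z}{u_\ell^{\mathsf T}S_\eta(s)z},\qquad\ell=1,2. \tag{22}
$$

For nonreal $s$, the numbers $s$ and $s^2$ are linearly independent over $\mathbb R$. Hence (22) determines real $m_\ell$ and $d_\ell$ that depend continuously on $s$.

At $s=\mathrm j\omega$, the imaginary part of the fraction in (22) tends to $g(u_\ell)/|u_\ell^{\mathsf T}p|^2>0$ as $\eta\to0$. Moreover, $\gamma_\ell$ is a positive multiple of $\eta$, whereas $|a_\ell|^2=O(\eta^2)$. Therefore $d_\ell>0$ and $m_\ell>0$ for all small $\eta$.

Fix such an $\eta$ that is also small enough for Section 3.6.1. We avoid the at most two values for which $\Xi(\infty)=Y_\ast(\infty)+\eta G$ is singular. Now move $s$ slightly from $\mathrm j\omega$ into the right half-plane. The solutions $m_\ell,d_\ell$ of (22) remain positive. With these constants, (13) shows that $s$ is an eigenvalue of the linearized system. ∎

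## 4. Numerical Example

### 4.1 Degenerate Power Flow and Voltage Support

Consider two buses joined by a line with $b_{12}=1$. Each has an FDC without a current loop, with $X_{\rm d}=X_{\rm q}=1$ and damping $d$. Take

$$
V_1=V_2=1,\qquad\theta_1-\theta_2=\arcsin\tfrac35,\qquad P_1=-P_2=\tfrac35,\qquad Q_1=Q_2=\tfrac15 .
$$

Then $\gamma_i=\frac65$, $\sigma_i=\frac95$, $\kappa_i=\frac7{10}$, and

$$
\Delta v^{\mathsf T}\Xi_0\Delta v=\tfrac45\bigl\{\Delta\theta_1-\Delta\theta_2+\tfrac34(\Delta V_1+\Delta V_2)\bigr\}^2+\tfrac54(\Delta V_1-\Delta V_2)^2 . \tag{23}
$$

The inequalities of Nishino et al. (2025) hold. However, the internal angle difference $\delta_{12}$ obeys

$$
d\,\dot\delta_{12}=\tfrac65(1-\sin\delta_{12}),\qquad\delta_{12}^\star=\pi/2,
$$

which is unstable. Thus $\Xi_0\succeq0$ cannot replace (8b).

Now add a compensator with $q(V)=-k(V-1)$ at Bus 1. This adds $k\,\Delta V_1^2$ to (23). Inequality (10) is strict for $T<5d/2$. Hence the power flow is stable for every gain $k>0$ and every $0<T_{\rm c}<5d/2$, although the compensator is not passive.

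### 4.2 Damping Threshold

Consider one bus with $V=1$. An FDC with $X_{\rm d}=X_{\rm q}=X$ and no current loop supplies $P=0$ and $Q>0$ to a grid-following load with constant $q$ and $T_{\rm c}=T$. Then $\gamma=Q+1/X$ and

$$
\Xi(s)=\operatorname{diag}\Bigl(\frac{\gamma ds}{ds+\gamma}-\frac{QTs}{1+Ts},\ \frac1X-\frac Q{1+Ts}\Bigr).
$$

The three eigenvalues are

$$
0,\qquad-\frac{1-XQ}T,\qquad-(1+XQ)\Bigl(\frac1T-\frac Qd\Bigr).
$$

The second is negative exactly when $XQ<1$, which is the nondegenerate form of the stationary condition. Since $\sigma=X\gamma^2$, inequality (10) reduces to $T\le d/Q$. The third eigenvalue becomes positive exactly when this bound is exceeded.

To indicate typical magnitudes, take a VSG with $X_{\rm d}=X_{\rm q}=0.25$, $V=P=1$, $Q=0$, and $m=0.02$, with time in seconds. Then $\gamma=4$ and $\sigma=4.25$. Inequality (10) allows $T$ up to about $117$ ms for $d=0.1$, and up to about $4.7$ ms for $d=0.005$.

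## 5. Conclusion

For lossless networks of regular $T$-damped components, one of them strictly so, we proved that stability is decided by the internal stability of each component and a stationary potential. The result covers degenerate power flows and non-passive inverters with inner current loops. For each $T$, no further internally stable regular component can be admitted.

The analysis does not cover transmission losses, line dynamics, or the borderline case $\gamma_i=0$. Our explicit condition for grid-following inverters other than compensators also requires a common response time. Removing these restrictions is left for future work.
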